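# Sharp limits on the efficiency gain from surrogate monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Monitoring recurrence can improve the precision of overall survival estimates. The gain depends on the joint law of recurrence and death, whereas a study is often planned from the two marginal survival curves alone. We determine what these curves reveal. For every monitoring cutoff and censoring law, we find the smallest semiparametric efficiency bound compatible with them. Up to the median survival time, overall survival can never be estimated more precisely than the Kaplan–Meier estimator estimates the progression-free curve at the same height. We also find the largest loss from stopping monitoring early, and characterize when the curves force a positive gain. Finally, if recurrence is not protective, a recorded recurrence is worth at most one death in the information for a Cox hazard ratio.

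## 1 Introduction

Cancer studies usually report two curves, one for overall survival and one for progression-free or disease-free survival. The recurrences recorded for the second can also sharpen inference about the first, because they carry information about patients whose deaths are censored. Recording them is costly, however, and the duration of monitoring must be chosen in advance. At that point an investigator may have published curves from earlier studies, but no patient-level data linking the two endpoints. How much can monitoring be worth, given only the two curves?

Intermediate events have long been used as auxiliary information (Lagakos, 1977; Cox, 1983; Robins and Rotnitzky, 1992; Finkelstein and Schoenfeld, 1994; Fleming et al., 1994; Murray and Tsiatis, 1996). Two recent papers are closest to ours. Mukhin et al. (2026) give an exact gain identity when both endpoints share a censoring time. They calibrate a study to digitized curves and observe that the curves do not determine the gain. Du, Kong and Li (2026) let monitoring stop at a cutoff and express the gain from any extension of it. Both identities require the joint law. Du, Kong and Li also bound the variance below by that for a fully observed surrogate, but given only the curves, this bound reduces to the variance without censoring.

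We minimize the efficiency bound over all joint laws with the given curves. No Markov or dependence assumption is made, and the problem reduces exactly to a minimization over one scalar. Up to the median survival time, the answer is Greenwood's formula applied to an explicit curve lying between the two given ones. Perfect rank correlation of the endpoints is generally not the best case under limited monitoring. We then characterize when the gain can vanish, and find the largest loss from an early cutoff. Under an ordering condition on prognosis, we also obtain sharp limits for restricted means and hazard ratios.

Bounding a variance over couplings is familiar from randomized experiments (Aronow et al., 2014). One ingredient of our construction is the extremal coupling of ordered variables studied by Rogers (1999), Arnold et al. (2020) and Nutz and Wang (2022). Their results optimize linear functionals of the joint law. The efficiency bound is nonlinear, so that coupling solves only part of our problem.

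## 2 Setup and notation

### 2.1 Notation

We use the setting of Du, Kong and Li (2026). Let $A\in\{0,1\}$ be the treatment, $X$ the covariates and $e_a(X)=\mathrm{pr}(A=a\mid X)$. Let $T$ be the death time, $C$ the censoring time, and $S\le T$ the time of recurrence or death, whichever is first. Death is followed until $C$, and recurrence until $C\wedge b$. The estimand is $\theta(t)=\mathrm{pr}\{T(1)>t\}-\mathrm{pr}\{T(0)>t\}$, and its efficiency bound is $\mathcal V_b(t)$. Cutoffs beyond $t$ add nothing, so we take $0\le b\le t$.

Unless displayed, conditioning on $(X,A=a)$ is understood. Let $\mu$, $\pi$ and $G$ be the survival functions of $T$, $S$ and $C$, and write

$$
m=\mu(t),\qquad W=1/G,\qquad D=\mu-\pi,\qquad D_*(s,u)=\min_{s\le v\le u}D(v).
$$

The vertical gap $D(u)$ is the probability of being alive after a recurrence at time $u$.

Let $\mathcal F_u^b$ be generated by the history of $S$ up to $u\wedge b$ and that of $T$ up to $u$, and put $Q_b(v,u)=\mathrm{pr}(T>v\mid\mathcal F_u^b)$. The patients with no recorded event by time $u$ form the set

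$$
N_u=\{S>u\wedge b,\ T>u\},\qquad k_b(u)=\mathrm{pr}(N_u).
$$

### 2.2 Assumptions and the efficiency bound

**Assumption 1.** Treatment is unconfounded given $X$, and $C\perp(S,T)\mid X,A$. Both $e_a(X)$ and $G(t)$ are bounded away from zero. The functions $\mu,\pi,G$ are absolutely continuous and equal one at zero, and $\pi(t)>0$.

Put $Y=I(T>t)$ and, for a joint law $P$ of $(S,T)$, define

$$
r_b(u)=E\{\mathrm{var}(Y\mid\mathcal F_u^b)\},\qquad V_b(P)=m(1-m)+\int_0^t r_b(u)\,dW(u). \tag{1}
$$

Theorem 2 of Du, Kong and Li (2026) gives, as recalled in Section A.1,

$$
\mathcal V_b(t)=\mathrm{var}\{\mu(t\mid X,1)-\mu(t\mid X,0)\}+\sum_{a=0}^1E\left\{\frac{V_b(X,a)}{e_a(X)}\right\}. \tag{2}
$$

Only $V_b$ depends on the joint law, and that law can be chosen separately in each stratum. Sharp bounds on $V_b$ therefore give sharp bounds on $\mathcal V_b(t)$ through (2). Without covariates, the strata are the two arms.

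Let $\mathcal P$ be the set of joint laws with $S\le T$ and the prescribed curves $\pi\le\mu$ on $[0,t]$. The quantity $V_0$ is the Kaplan–Meier variance and is constant on $\mathcal P$. Some extremal laws below are singular. Section A.7 shows that the extrema in Section 3 are also approached by laws having transition hazards.

## 3 Semiparametric efficiency analysis

### 3.1 The largest gain

For $x\ge0$ and $k>0$, let $h(x,k)=x(1-x/k)_+$. Define

$$
\kappa_b(u)=\mu(u)-D_*(u\wedge b,u),\qquad x_z(s)=m-\min\{z,D_*(s,t)\}.
$$

The curve $\kappa_b$ equals $\pi$ up to the cutoff and lies between $\pi$ and $\mu$ afterwards.

**Theorem 1.** *Under Assumption 1, for every $P\in\mathcal P$ there is $z\in[0,D_*(b,t)]$ such that*

$$
r_b(u)\ge h\{x_z(u\wedge b),\kappa_b(u)\}\qquad(0\le u\le t). \tag{3}
$$

*Conversely, for every such $z$, some $P_z\in\mathcal P$ gives equality for all $u$. Consequently,*

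$$
\underline V_b:=\min_{P\in\mathcal P}V_b(P)=m(1-m)+\min_{0\le z\le D_*(b,t)}\int_0^t h\{x_z(u\wedge b),\kappa_b(u)\}\,dW(u). \tag{4}
$$

Call patients with $T>t$ *survivors* and the others *decedents*. Under $P_z$, survivors recur as early as the curves permit until a mass $z$ of them has done so. Decedents have the other events, and the remaining survivors recur only when no event-free decedent is left. Among decedents, the most recent to recur is the next to die. The order of deaths matters after the cutoff, since it removes the decedents from $N_u$ as quickly as possible.

The proof of (3) uses only the uncertainty left within $N_u$. The bound therefore persists if further measurements, such as the site or size of the tumour, are taken at or after recurrence.

For a curve $f$ with $f(0)=1$ and $f(t)\le m$, define Greenwood's functional

$$
\mathcal G(f)=m^2\int_0^t\frac1{G(u)}\,d\left\{\frac1{f(u)\vee m}\right\},
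$$

so that $V_0=\mathcal G(\mu)$.

**Corollary 1.** *Under Assumption 1, the following results hold.*

*(a) If $m\ge1/2$, then $\underline V_b=\mathcal G(\kappa_b)$. A single law attains this value for all $b$ and $G$.*

*(b) If $m\ge1/2$ and $\pi(t^*)=m$, then $\underline V_t$ is the asymptotic variance of the Kaplan–Meier estimator of $\pi(t^*)$ under the censoring law $G$.*

*(c) If $m<1/2$, $b>0$ and $D>0$ on $(0,t]$, then $\underline V_b<\mathcal G(\kappa_b)$ for some $G$.*

Part (b) can be read from a published figure. Move horizontally from the overall survival curve to the progression-free curve, and read the pointwise confidence interval there. Asymptotically, no regular estimator using recurrence can give a narrower interval for overall survival, and some joint law allows exactly that width. Part (c) shows that the threshold $1/2$ cannot be lowered without an additional assumption.

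### 3.2 The smallest gain

Let $p(u)=D(u)/\mu(u)$ be the prevalence of recurrence among those alive at $u$. Consider the condition

$$
p(s)\le p(u)\quad\text{whenever } s\le b \text{ and } s\le u\le t. \tag{5}
$$

**Theorem 2.** *Under Assumption 1, the following results hold.*

*(a) If (5) holds, the set of values of $V_b$ on $\mathcal P$ is exactly $[\underline V_b,V_0]$.*

*(b) For every $P\in\mathcal P$,*

$$
V_0-V_b(P)\ge4m^2\inf_\alpha\left[\int_0^b\{\alpha(u)-p(u)\}^2dW(u)+\int_b^t\{\alpha(b)-p(u)\}_+^2\,dW(u)\right],
$$

*where $\alpha$ ranges over nondecreasing functions on $[0,b]$. If (5) fails and $G$ is strictly decreasing, the right side is positive.*

Thus, when censoring can occur throughout follow-up, the curves guarantee a gain exactly when the prevalence falls below a level reached during monitoring. Such a fall is possible only if recurrence is prognostic.

### 3.3 The cost of stopping early

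A cutoff should be judged by the loss $V_b-V_t$. Its maximum is not $\underline V_b-\underline V_t$, since the laws that make early monitoring most useful need not make late monitoring most useful. For $m-D_*(b,t)\le\xi\le m\wedge\pi(b)$ and $b\le u\le t$, define

$$
K_\xi(u)=\min\{\pi(b),\ \mu(u)-m+\xi\},\qquad d_\xi(u)=\min_{u\le v\le t}\{K_\xi(v)-\pi(v)\}.
$$

**Theorem 3.** *Under Assumption 1,*

$$
\max_{P\in\mathcal P}\{V_b(P)-V_t(P)\}=\max_{\xi,z}\int_b^t\Big[h\{\xi,K_\xi(u)\}-h\{\xi-\min(z,d_\xi(u)),\pi(u)\}\Big]dW(u), \tag{6}
$$

*where $\xi$ has the range above and $0\le z\le\xi-\pi(t)$. If $\pi(t)\ge\pi(b)/2$, one may take $z=0$.*

A cutoff for which (6) is below a chosen tolerance meets that tolerance whatever the dependence between the endpoints.

## 4 Restricted means and hazard ratios

### 4.1 Monotone functionals

In the extremal laws for $m<1/2$, an early recurrence can be good news. We now exclude this. Throughout this section, $S$ and $T$ are finite and continuously distributed.

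**Assumption 2** (Recurrence is not protective)**.** For $u<v$ with $k_b(u)>0$, we have $Q_b(v,u)\le\mathrm{pr}(T>v\mid N_u)$ almost surely.

Let $\lambda_{02}(v)$ be the death hazard without recurrence, and $\lambda_{12}(v\mid s)$ that after a recurrence at $s$. Assumption 2 holds if $\lambda_{12}(v\mid s)\ge\lambda_{02}(v)$ and $\lambda_{12}(v\mid s)$ is nonincreasing in $s$. Indeed, the hazard within $N_u$ is then a mixture of hazards no larger than that of any patient with a recorded recurrence. In particular, it holds in every Markov model in which recurrence does not lower mortality.

We call the law with $\pi(S)=\mu(T)$ *comonotone*.

**Theorem 4.** *Under Assumption 2, for nondecreasing $\Gamma$ with $E\{\Gamma(T)^2\}<\infty$ and for $k=k_b(u)>0$,*

$$
E[\mathrm{var}\{\Gamma(T)\mid\mathcal F_u^b\}]\ge k\,\mathrm{var}\{\Gamma(T)\mid\mu(T)<k\}. \tag{7}
$$

*The comonotone law satisfies Assumption 2 and gives equality for all $\Gamma$, $b$ and $u$.*

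When $\Gamma$ is constant beyond $t$, the efficiency bound for $E\{\Gamma(T)\}$ follows from (1) on replacing $Y$ by $\Gamma(T)$ and $m(1-m)$ by its variance. For $b=t$, the curves fix $k_b(u)=\pi(u)$. Among laws satisfying Assumption 2, the comonotone law then minimizes the bound for all these functionals at once, including restricted mean survival. Taking $\Gamma(T)=Y$ and using $k_b\ge\kappa_b$ (Section A.2) also gives $V_b\ge\mathcal G(\kappa_b)$ for every $m$.

### 4.2 Information in the Cox model

Suppose that $T$ has hazard $\lambda_0(v)\exp(\beta^\top Z)$ given a bounded baseline vector $Z$, and that $C\perp(S,T)\mid Z$. The baseline hazard, the law of $(Z,C)$ and the law of $S$ given $(T,Z)$ are unknown. Here any $b\ge0$ is allowed. Let $\mathcal I_b$ be the efficient information for $\beta$, and let

$$
\Delta=I(T\le C\ \text{ or }\ S\le C\wedge b)
$$

indicate that a death or a recurrence is recorded.

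**Theorem 5.** *If Assumption 2 holds conditionally on $Z$, then for every $\beta$,*

$$
\mathcal I_b\preceq\mathrm{pr}(\Delta=1)\,\mathrm{var}(Z\mid\Delta=1). \tag{8}
$$

*Equality holds, for every cutoff and censoring law, if $Z\perp(S,T,C)$ and $(S,T)$ is comonotone. Without Assumption 2, no constant multiple of the right side bounds $\mathcal I_b$.*

For a binary treatment, (8) says that a regular estimator of the log hazard ratio has large-sample variance at least

$$
1/n_0+1/n_1,
$$

where $n_a$ is the expected number of patients in arm $a$ with a recorded recurrence or death. This is the usual event-count formula (Schoenfeld, 1983), with each such patient counted as one death. Near the null, with censoring and recurrence alike in the two arms, monitoring that raises the number of patients with an event by 30% can raise the information by at most 30%.

## 5 Numerical illustration

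Let $\mu(u)=e^{-u}$, $\pi(u)=e^{-\gamma u}$ and $G(u)=e^{-cu}$, with $\gamma>1$ and $m\ge1/2$. Then

$$
V_0=m^2\int_1^{1/m}y^{c}\,dy,\qquad\underline V_t=m^2\int_1^{1/m}y^{c/\gamma}\,dy.
$$

At best, monitoring is equivalent to dividing the censoring hazard by the ratio of the two medians. Condition (5) holds, so every smaller gain is also possible.

Take $\gamma=c=2$ and $t=\log2$, so that $V_0=7/12$. For $0<b\le t/2$, put $d=e^{-b}-e^{-2b}$ and $\phi(l)=\sinh l-l$. Direct integration gives

$$
\underline V_b=\frac{e^{4b}-1}{8}+\frac{\phi\{\log(1+2d)\}-\phi(b)}{2d^3},
$$

whereas the comonotone law has $V_b=(e^{4b}-1)/8+(8-e^{6b})/12$. Both equal $3/8$ for $b\ge t/2$.

**Table 1.** Percentage reduction in variance relative to $b=0$.

| $b/t$ | 0.1 | 0.2 | 0.4 | $\ge0.5$ |
|---|---|---|---|---|
| Largest over $\mathcal P$ | 17.0 | 26.7 | 34.9 | 35.7 |
| Comonotone law | 0.5 | 2.7 | 17.6 | 35.7 |

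Removing censoring altogether would give a reduction of 57.1%, well above what any surrogate with these curves can achieve. With short monitoring, perfect rank correlation delivers only a small part of the largest gain.

The largest gain stops increasing at $b=t/2$, but this does not make that cutoff safe. Taking $\xi=0.4$ and $z=0$ in (6) gives a law under which stopping there loses $0.090$, about 15% of $V_0$.

## 6 Discussion

Two marginal curves do not determine the value of recurrence monitoring, but they place explicit and attainable limits on it. Theorem 1 can show in advance that monitoring cannot deliver a required precision, and Theorem 3 can show that a cutoff sacrifices little. The extremal laws are best or worst cases and should not be read as forecasts.

The curves must be conditional on the covariates used in the analysis, since unadjusted curves do not limit the gain from baseline adjustment. When (5) fails, we have shown that the smallest gain is positive but have not found its exact value. It would also be useful to know how far the limits tighten when the cumulative incidence of recurrence is reported as a third curve.

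## Supplementary material

### A.1 Derivation of (2)

Let $M_C$ be the censoring martingale. Theorem 2 of Du, Kong and Li (2026) states that the efficient influence function for $\theta_a(t)=\mathrm{pr}\{T(a)>t\}$ is

$$
m-\theta_a(t)+\frac{I(A=a)}{e_a(X)}\left\{\frac{I(T\wedge C\ge t)}{G(t)}-m+\int_0^t\frac{Q_b(t,u)}{G(u)}\,dM_C(u)\right\}.
$$

Since $I(T\wedge C\ge t)/G(t)=Y(1-\int_0^tG^{-1}dM_C)$, the expression in braces equals

$$
Y-m-\int_0^t\frac{Y-Q_b(t,u)}{G(u)}\,dM_C(u).
$$

The integral is a martingale given $(S,T)$, and its second moment is $\int_0^tr_b\,dW$. This gives (1) and (2). Integration over the target time gives the version for $\Gamma(T)$.

In Sections A.2–A.4 and A.7, any time beyond $t$ is recorded as $\infty$.

### A.2 Proof of Theorem 1 and Corollary 1

*Step 1: the lower bound.* Put

$$
x(s)=\mathrm{pr}(S>s,T>t),\qquad y(s)=\mathrm{pr}(S>s,T\le t).
$$

These functions are continuous and nonincreasing, with sum $\pi(s)$. For $s\le v\le u$, the event $\{S\le s,T>u\}$ is contained in $\{S\le v<T\}$, which has probability $D(v)$. Hence

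$$
k_b(u)\ge\kappa_b(u),\qquad m-x(s)\le D_*(s,t). \tag{A1}
$$

Fix $u$, and write $s=u\wedge b$ and $\kappa=\kappa_b(u)$. The set $N_u$ is an atom of $\mathcal F_u^b$ containing a mass $x(s)$ of survivors. Since $h$ is nondecreasing in its second argument,

$$
r_b(u)\ge h\{x(s),k_b(u)\}\ge h\{x(s),\kappa\}. \tag{A2}
$$

Let $\sigma$ be the first time in $[0,b]$ at which $x\ge y$, with $\sigma=b$ if there is none. Put $\bar x=x(\sigma)$ and $z=m-\bar x$. By (A1), $z\le D_*(\sigma,t)\le D_*(b,t)$. It remains to show that $h\{x(s),\kappa\}\ge h\{x_z(s),\kappa\}$.

Suppose that $s<\sigma$. Then $s=u$, $\kappa=\pi(s)$ and $x(s)<\kappa/2$. Both $m-x(s)\le z$ and (A1) hold, so $0<x_z(s)\le x(s)$. The claim follows because $h(\cdot,\kappa)$ increases on $[0,\kappa/2]$.

Suppose that $s\ge\sigma$. Then $D_*(s,t)\ge z$, so $x_z(s)=\bar x$. If $\sigma=b$, then $x(s)=\bar x$ and there is nothing to prove. Otherwise $y(\sigma)\le\bar x$, and

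$$
\kappa-x(s)\le k_b(u)-x(s)\le y(s)\le y(\sigma)\le\bar x.
$$

If $\kappa\le\bar x$, then $h(\bar x,\kappa)=0$. If $\kappa>\bar x$, then $x(s)\in[\kappa-\bar x,\bar x]$, so $x(s)\{\kappa-x(s)\}\ge\bar x(\kappa-\bar x)$. This proves (3).

*Step 2: construction of $P_z$.* We use the following result (Nutz and Wang, 2022, Theorem 2.1 and Corollary 2.4). If $H_1\ge H_2$ are continuous distribution functions, there are $U_1\le U_2$ with these margins such that

$$
\mathrm{pr}(U_1\le s,U_2>u)=\min_{s\le v\le u}\{H_1(v)-H_2(v)\}\qquad(s\le u). \tag{A3}
$$

On $[0,t]$, define

$$
F_1(s)=\max\big[\min\{z,D_*(s,t)\},\ m-\pi(s)\big],\qquad F_0=1-\pi-F_1,\qquad D_0=D-F_1.
$$

The function $F_1$ is continuous and nondecreasing, with $F_1(0)=0$, $F_1\le D$ and $F_1(t)=D(t)$.

We check that $F_0$ is also nondecreasing. For $s<s'$,

$$
D_*(s',t)-D_*(s,t)\le\pi(s)-\pi(s').
$$

Indeed, the left side vanishes unless the minimum over $[s,t]$ is attained at some $v<s'$. In that case it is at most $D(s')-D(v)\le\pi(v)-\pi(s')$. The same bound on increments holds for the constant $z$ and for $m-\pi$, and it is preserved by minima and maxima. It therefore holds for $F_1$, as required.

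Thus $F_0$ increases from $0$ to $1-m$, and $F_0-(1-\mu)=D_0\ge0$. Give the decedents the measures $dF_0$ for $S$ and $-d\mu$ for $T$, coupled by (A3) after normalization. Give the survivors the measure $dF_1$ for $S$, together with mass $\pi(t)$ at infinity. This defines $P_z\in\mathcal P$, with

$$
\mathrm{pr}(S\le s,\ u<T\le t)=\min_{s\le v\le u}D_0(v)\qquad(s\le u\le t). \tag{A4}
$$

*Step 3: a recurrence reveals $Y$.* Let $s_0$ be the first time at which $F_0=1-m$, and put $J=\{s:D_0(s)=0\}\cup[s_0,t]$.

For $s\notin J$, we have $F_1(s)=\min\{z,D_*(s,t)\}<D(s)$. Either $z<D_*(s,t)$ or $D_*(s,t)<D(s)$, and in both cases $F_1$ is constant near $s$. Hence a survivor who recurs by $t$ almost surely has $S\in J$.

Decedents almost surely have $S<s_0$. Let $s_u$ be the last zero of $D_0$ in $[0,u]$. Then

$$
\mathrm{pr}\{D_0(S)=0,\ S\le u<T\le t\}\le\mathrm{pr}(S\le s_u<T\le t)=D_0(s_u)=0.
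$$

Therefore $Y=I(S\in J)$ almost surely on $\{S\le u<T\}$, and the first inequality in (A2) is an equality.

*Step 4: equality in (3).* Under $P_z$ we have $x(s)=m-F_1(s)=\min\{x_z(s),\pi(s)\}$.

If $x_z(s)\ge\pi(s)$, then $N_u$ contains only survivors, so $r_b(u)=0$. The right side of (3) also vanishes, because $\kappa\le k_b(u)\le\pi(s)$.

Otherwise $x(s)=x_z(s)$. For $u\le b$ we have $k_b(u)=\kappa$, and equality follows. For $u>b$ we have $F_1(b)=z$, $x(s)=m-z$, and $D_0(v)=\min\{D(v)-z,\mu(v)-m\}$ on $[b,t]$. By (A4),

$$
k_b(u)=\mu(u)-z-\min\{D_*(b,u)-z,\ \mu(u)-m\}=\max(\kappa,m-z).
$$

Thus $h\{m-z,k_b(u)\}=h(m-z,\kappa)$. This proves equality in (3). The integral in (4) is continuous in $z$, so its minimum is attained. ∎

*Proof of Corollary 1.* Integration by parts gives

$$
\mathcal G(f)=m(1-m)+\int_0^th\{m,f(u)\}\,dW(u).
$$

If $m\ge1/2$, then $\sigma=0$ and $z=0$ in Step 1. The law $P_0$ depends on neither $b$ nor $G$, which proves (a). Since $\kappa_t=\pi$,

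$$
\mathcal G(\kappa_t)=\pi(t^*)^2\int_0^{t^*}\frac{-d\pi}{\pi^2G},
$$

which proves (b).

For (c), confine censoring to an interval $[0,\epsilon]$ with $\epsilon\le b$ and $\pi(\epsilon)>2m$, and take $z=D_*(b,t)>0$. On $(0,\epsilon]$ we have $x_z<m<\pi/2$, so $h(x_z,\pi)<h(m,\pi)$. ∎

### A.3 Proof of Theorem 2

(a) Take $R'$ independent of $T$, with $\mathrm{pr}(R'\le s)=p(s)$ for $s\le b$. Set $S=R'\wedge T$ whenever this is at most $b$. Then $\mathrm{pr}(S>s)=\{1-p(s)\}\mu(s)=\pi(s)$ on $[0,b]$.

On the remaining event, $T$ has subsurvival function $\{1-p(b)\}\mu(u)$ on $[b,t]$, which is at least $\pi(u)$ by (5). On that event we may therefore define $S\le T$, with subsurvival function $\pi$, by the quantile coupling. On $\{T>u\}$ the recorded history is a function of $R'$. Hence $Q_b(t,u)=m/\mu(u)$ there, and $V_b=V_0$.

Always $V_b\le V_0$, since $\mathcal F_u^0\subset\mathcal F_u^b$. Moreover, $r_b(u)$ is the infimum of $E(Y-q)^2$ over $\mathcal F_u^b$-measurable $q$ with values in $[0,1]$. It is therefore Lipschitz in the weight of a mixture of two laws. Mixing the law just constructed with a minimizer in (4) gives all intermediate values.

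(b) We have

$$
r_0(u)-r_b(u)=E\big[I(T>u)\{Q_b(t,u)-m/\mu(u)\}^2\big].
$$

Let $\alpha(s)=\mathrm{pr}(S\le s\mid T>t)$ and $B=\{S\le u\wedge b,T>u\}$. Then

$$
E\big[I(T>u)(I_B-\tfrac12)\{Q_b(t,u)-m/\mu(u)\}\big]=m\{\alpha(u\wedge b)-\mathrm{pr}(B)/\mu(u)\}.
$$

By the Cauchy–Schwarz inequality, the square of this quantity is at most $\{r_0(u)-r_b(u)\}/4$. Also $\mathrm{pr}(B)/\mu(u)\le p(u)$, with equality for $u\le b$. Integration gives the bound.

If (5) fails, continuity provides $c$, $\epsilon>0$, an interval $J_1\subset[0,b]$ and a later interval $J_2$, with $p>c+\epsilon$ on $J_1$ and $p<c-\epsilon$ on $J_2$. For nondecreasing $\alpha$, either $\alpha\le c$ throughout $J_1$ or $\alpha(\cdot\wedge b)>c$ throughout $J_2$. The infimum is thus at least $\epsilon^2\min_j\int_{J_j}dW>0$. ∎

### A.4 Proof of Theorem 3

The two monitoring schemes give the same history for $u\le b$, and also on $\{S\le b\}$. Put $\xi=\mathrm{pr}(S>b,T>t)$, which lies in the stated range by (A1). For $u>b$,

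$$
r_b(u)-r_t(u)=h\{\xi,k_b(u)\}-E\{I(S>b)\,\mathrm{var}(Y\mid\mathcal F_u^t)\}. \tag{A5}
$$

We have $k_b(u)\le\pi(b)$ and $k_b(u)-\xi\le\mu(u)-m$. Hence $k_b\le K_\xi$, which bounds the first term.

For the second term, apply Step 1 of Section A.2 to the law given $S>b$, on $[b,t]$ and with cutoff $t$. Its curves are $\pi/\pi(b)$ and $k_b/\pi(b)$. With cutoff $t$, that step uses $D_*(\cdot,t)$ only as a nondecreasing upper bound on $m-x(\cdot)$. We may therefore use $d_\xi/\pi(b)$ in its place. Since $h$ is homogeneous of degree one, there is $z\in[0,\xi-\pi(t)]$ such that the expectation in (A5) is at least

$$
h\{\xi-\min(z,d_\xi(u)),\pi(u)\}\qquad(b<u\le t).
$$

This proves the upper bound in (6). If $\pi(t)\ge\pi(b)/2$, then $\xi/\pi(b)\ge1/2$ and Step 1 gives $z=0$.

For attainment, fix $(\xi,z)$. The range of $\xi$ ensures that $K_\xi(b)=\pi(b)$, $K_\xi(t)=\xi$ and $\pi\le K_\xi\le\mu$ on $[b,t]$. Extend $K_\xi$ by the constant $\pi(b)$ to $[0,b]$. Both $K_\xi$ and $\mu-K_\xi$ are nonincreasing.

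Split the population into two groups. The first has subsurvival functions $\{\pi-\pi(b)\}_+\le\mu-K_\xi$ for $S$ and $T$, and we couple them by quantiles. The second has subsurvival functions $\pi\wedge\pi(b)\le K_\xi$, and we couple them as in Step 2 with cutoff $t$ and parameter $z/\pi(b)$. The resulting law belongs to $\mathcal P$ and attains both bounds in (A5). ∎

### A.5 Proof of Theorem 4

Write $Q(v)=Q_b(v,u)$. For $v>u$, Assumption 2 gives $Q(v)\le\mu(v)/k$. The same inequality is trivial for $v\le u$, since then $\mu(v)\ge k$. Hence, for $v\le v'$,

$$
E[\mathrm{cov}\{I(T>v),I(T>v')\mid\mathcal F_u^b\}]=E[Q(v')\{1-Q(v)\}]\ge\mu(v')\{1-\mu(v)/k\}_+.
$$

Given $\mu(T)<k$, the survival function of $T$ is $\min(1,\mu/k)$. The last expression therefore equals

$$
k\,\mathrm{cov}\{I(T>v),I(T>v')\mid\mu(T)<k\}.
$$

As $T$ is continuous, we may take $\Gamma$ left-continuous, so that $\Gamma(T)=\Gamma(0)+\int I(T>v)\,d\Gamma(v)$. Integrating the covariance inequality against $d\Gamma(v)\,d\Gamma(v')$ proves (7).

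Under the comonotone law, $U=\pi(S)=\mu(T)$ is uniform and $N_u=\{U<k\}$ almost surely. Outside $N_u$, the recorded event determines $U$ and hence $T$. This gives equality in (7).

Finally, outside $N_u$ we have $Q(v)\in\{0,1\}$. If $Q(v)=1$ there, then $\mu(v)\ge U\ge k$, so $\mathrm{pr}(T>v\mid N_u)=1$. Thus Assumption 2 holds. ∎

### A.6 Proof of Theorem 5

Let $H=e^{\beta^\top Z}\int_0^T\lambda_0(v)\,dv$, which is standard exponential given $Z$, and let $\bar Z=E(Z\mid\Delta=1)$. For a vector $\ell$, consider the submodel with coefficient $\beta+\epsilon\ell$ and baseline hazard $\lambda_0\exp(-\epsilon\ell^\top\bar Z)$. Keep the law of $(Z,C)$ and that of $S$ given $(T,Z)$ fixed. The full-data score is $\ell^\top(Z-\bar Z)(1-H)$.

The observed-data score is its conditional expectation given the observed data (van der Vaart, 1998, §25.5), and its second moment is at least $\ell^\top\mathcal I_b\ell$. The observed data are a function of $Z$, $C$ and the history $\mathcal F_C^b$.

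Condition on $Z$ and on $C=u$, and apply Theorem 4 with $\Gamma(T)=H$. The event $\mu(T)<k$ is $H>-\log k$, and given this event $H$ has variance one. Therefore

$$
E\big[\{E(1-H\mid\mathcal F_u^b)\}^2\big]=1-E\{\mathrm{var}(H\mid\mathcal F_u^b)\}\le1-k_b(u)=\mathrm{pr}(\Delta=1\mid Z,C=u).
$$

This also holds trivially when $k_b(u)=0$. It follows that $\ell^\top\mathcal I_b\ell\le E[\Delta\{\ell^\top(Z-\bar Z)\}^2]$, which is (8).

Suppose next that $Z\perp(S,T,C)$ and that $S$ is a function of $T$. Write $O$ for the observed data. The score $(Z-EZ)E(1-H\mid O)$ is orthogonal to all nuisance scores, for the following reasons.

- Scores for the law of $S$ given $(T,Z)$ have conditional mean zero given $(T,Z)$, and so vanish.
- Observed-data scores for $\lambda_0$ do not involve $Z$, and $Z-EZ$ is independent of the other data.
- The proposed score has mean zero given $(Z,C)$, so it is orthogonal to scores for their law.

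It is therefore the efficient score, and

$$
\mathcal I_b=\mathrm{var}(Z)\,[1-E\{\mathrm{var}(H\mid O)\}]. \tag{A6}
$$

For the comonotone law, $\mathrm{var}(H\mid O)=1-\Delta$, giving equality in (8).

For the last assertion, let $T$ be standard exponential, and let $C=c\le b$ be constant. For $L>c$, set $S=T$ if $T\le L$, and $S=c(1-e^{L-T})$ otherwise. A recorded event determines $T$, and $\Delta=0$ exactly when $c<T\le L$. As $c\to0$, we have $\mathrm{pr}(\Delta=1)\to e^{-L}$. By the formula for the variance of a truncated exponential variable, the bracket in (A6) tends to

$$
e^{-L}\{1+L^2/(1-e^{-L})\}.
$$

The ratio of these two limits is unbounded in $L$. ∎

### A.7 Approximation by laws with transition hazards

Fix $P\in\mathcal P$. Partition $\{(s,v):0\le s<v\le t\}$ into countably many rectangles of diameter at most $1/j$. On each, replace $P$ by the product of the two margins of its restriction, rescaled to the same mass. The resulting law $P_j\in\mathcal P$ is absolutely continuous on this set, so it has transition hazards on $[0,t]$. Also $P_j\to P$ weakly.

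In the representation $r_b(u)=\inf_qE(Y-q)^2$, we may restrict $q$ to be continuous in the recorded recurrence time, by density in $L_2$. The margins have no atoms in $[0,t]$, so each such expectation converges under $P_j$ to its value under $P$. Hence $\limsup_jr_b(u;P_j)\le r_b(u;P)$. If $P$ attains (4), the reverse Fatou lemma and Theorem 1 give $V_b(P_j)\to\underline V_b$.

The same argument applies to the expectation in (A5), while the first term there converges. Thus the maximum in (6) is also approached.

For the law in the proof of Theorem 2(a), it suffices to modify the part with $S>b$. This preserves the law of $T$ on that event and so leaves $V_b$ unchanged. ∎
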